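\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Near}{Near}

\title{A Short Proof of Sublinear Time Toeplitz Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the following theorem of Musco and Sheth. Let $T\in\R^{d\times d}$ be a positive semidefinite (PSD) Toeplitz matrix, let $T_k$ be its best rank-$k$ approximation, and let $E$ be arbitrary noise. From queries to the entries of $T+E$, one can compute in time $\poly(k,\log(d/\delta))$ a symmetric Toeplitz matrix $\wt T$ of rank $\poly(k,\log(d/\delta))$ with
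\[
\|T-\wt T\|_F\le C\max\{\|E\|_F,\|T-T_k\|_F\}+\delta\|T\|_F .
\]

The original proof combines an existence theorem of Kapralov et al.\ with an off-grid sparse Fourier transform. We use neither. Our algorithm samples a few columns of the input, lists the frequencies whose Fourier vectors lie near their span, and solves one least squares problem. The analysis needs only the classical Vandermonde decomposition, the binomial series, Parseval's identity, and Markov's inequality.
\end{abstract}

\section{Introduction}

A matrix $T\in\R^{d\times d}$ is Toeplitz if $T_{a,b}$ depends only on $a-b$. The covariance matrix of a stationary signal is PSD and Toeplitz, and it is close to low rank when a few frequencies dominate the signal. See \cite{Gra06} for background. A low-rank matrix of this kind is described by a short list of frequencies and weights, so one can hope to find it in far less than $d$ time.

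\subsection{Sublinear algorithms for Toeplitz matrices.}

Eldar, Li, Musco, and Musco \cite{ELMM20} showed how to estimate a nearly low-rank Toeplitz covariance matrix while reading few entries of each sample. Kapralov, Lawrence, Makarov, Musco, and Sheth \cite{KLM23} proved that every PSD Toeplitz matrix has a near-optimal low-rank approximation that is also Toeplitz, and that few queries suffice to find one. Both algorithms enumerate sets of frequencies and take time exponential in the rank.

Musco and Sheth \cite{MS24} obtained sublinear running time. Starting from the existence theorem of \cite{KLM23}, they recover the frequencies from one random column. To do this they adapt the continuous sparse Fourier transform of Chen, Kane, Price, and Song \cite{CKPS16} to integer samples. The adaptation uses two families of filters, two layers of hashing, and a routine that locates an isolated cluster of frequencies. The proof takes more than twenty pages, in addition to what it imports from \cite{KLM23} and \cite{CKPS16}.

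\subsection{Our contributions.}

We give a new algorithm and a much shorter proof for the main result of \cite{MS24}. Below, $T_k$ denotes the best rank-$k$ approximation to $T$ in the Frobenius norm.

\begin{theorem}[Robust Toeplitz Low-Rank Approximation; Theorem 1 of \cite{MS24}]\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Fix a PSD Toeplitz matrix $T\in\R^{d\times d}$, any $E\in\R^{d\times d}$, an integer $k$, and $\delta>0$. Given $k$, $\delta$, and query access to the entries of $T+E$, the algorithm takes $\poly(k,\log(d/\delta))$ time. It returns, in factored form, a real symmetric Toeplitz matrix $\wt T$ of rank $\poly(k,\log(d/\delta))$. With probability at least $0.9$,
\[
\|T-\wt T\|_F\le C\max\{\|E\|_F,\|T-T_k\|_F\}+\delta\|T\|_F .
\]
\end{theorem}

As in \cite{MS24}, the factored form is a list of frequencies with real weights. The other two main theorems of that paper, on noiseless approximation and on covariance estimation, use Theorem~\ref{thm:main} as a black box, so our algorithm can be substituted there.

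The proof consists of three lemmas, all proved here. It takes no result from \cite{MS24}, \cite{KLM23}, or the sparse Fourier transform literature, and it uses no filters, hashing, or clustering.

\section{Technical overview}

A PSD Toeplitz matrix is a positive combination of matrices $v(f)v(f)^*$, where $v(f)$ is the Fourier vector of frequency $f$. The task is to find the frequencies that matter. They may be arbitrarily close together, and their weights may differ by a factor of $1/\delta$. In a single column a strong frequency therefore masks a weak one, and sharp filters are used to separate them.

We work instead with the \emph{span} of several columns. Whether $v(f)$ lies near a subspace is a question about an angle, and it can be settled to constant accuracy whatever the weights are.

\subsection{From a Subspace to a Toeplitz Matrix.}

Fix a grid of $O(d)$ frequencies. For a subspace $V$, let $\Near(V)$ consist of the grid frequencies whose Fourier vectors make a small constant angle with $V$. There are only $O(\dim V)$ of them. Since the weights of $T$ are positive, the parts of $T$ at the other frequencies cannot cancel when we project away from $V$. It follows that $\Near(V)$, together with a few neighboring grid points, supports a Toeplitz approximation about as good as the projection of $T$ onto $V$ (Lemma~\ref{lem:heavy}).

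We use this lemma twice. With $V$ the top eigenspace of $T$, it shows that $T$ is close to a matrix with few frequencies. Such a matrix is captured by a few random columns (Lemma~\ref{lem:sample}), so a few random columns of $T+E$ span a good subspace. With $V$ equal to that span, the lemma shows that it is enough to find $\Near(V)$.

\subsection{Searching a Subspace for Frequencies.}

We find $\Near(V)$ one binary digit at a time (Lemma~\ref{lem:search}). To test a frequency known to precision $1/n$, we sample coordinates from a random window of length proportional to $n$, and ask whether its Fourier vector is near $V$ on those coordinates.

\medskip\noindent\textbf{Correct prefixes pass.} On such a window, the unknown digits change the Fourier vector by little more than a scalar factor. That factor does not affect the angle.

\medskip\noindent\textbf{Few prefixes pass.} The sampled Fourier vectors of the candidates are nearly orthogonal on average. Hence few of them can lie near a low-dimensional subspace, however the noise has affected that subspace.

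\subsection{Other related work.}

Several ingredients have earlier sources. Selecting frequencies by their angle to a signal subspace is the principle of Schmidt's MUSIC method \cite{Sch86}. Growing a short list of prefixes is the strategy of Goldreich and Levin \cite{GL89} and Kushilevitz and Mansour \cite{KM93}. Akavia, Goldwasser, and Safra \cite{AGS03} carried it out with intervals of frequencies. Those searches test the Fourier energy of one function, whereas ours tests the distance to a subspace.

Grouping frequencies into weighted buckets, and replacing each heavy bucket by a few equally spaced frequencies, follows \cite{KLM23}. That paper compares bucket weights with eigenvalues and obtains a factor $1+\epsilon$. We need only a constant factor, but for every subspace. Our replacement step is Newton interpolation on an oversampled grid, in the spirit of nonuniform fast Fourier transforms \cite{DR93}.

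Lemma~\ref{lem:sample} is known, and we prove it for completeness. It rests on a leverage score bound for Fourier sparse functions \cite{CP19,ELMM20,EMM20}, whose proof by shifting goes back to Borwein and Erd\'elyi \cite{BE00}. Its use for column selection and regression is standard \cite{Sar06,DMM08}, and our final two-sided regression is that of \cite{ELMM20,MS24}.

In more recent work, Kapralov, Musco, and Sheth \cite{KMS25} treat PSD Hankel matrices, where a suitable basis can be fixed in advance and no search is needed. Cai, Chen, Shao, and Wang \cite{CCSW26} improve the algorithm of \cite{CKPS16} to nearly linear time in the sparsity, with samples in continuous time.

\section{Notation and preliminaries}

\subsection{Linear algebraic notation.}

Let $[n]=\{0,\dots,n-1\}$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The transpose and conjugate transpose of $M$ are $M^\top$ and $M^*$. Subspaces and spans of vectors are complex. The orthogonal projection onto a subspace $V$ is $P_V$, and $Q_V=I-P_V$. Running time counts queries, random draws, and exact arithmetic operations, including square roots and exponentials. Like \cite{MS24}, we do not track bit complexity.

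\subsection{Fourier notation.}

Let $e(x)=e^{2\pi ix}$, so that $|e(x)-e(y)|\le2\pi|x-y|$. Frequencies are taken modulo $1$. The Fourier vector $v(f)=(e(tf))_{t\in[d]}$ has norm $\sqrt d$, and the $(a,b)$ entry of $v(f)v(f)^*$ is $e((a-b)f)$. For a finite set $F$ of frequencies, let
\[
\cT(F)=\Big\{\sum_{f\in F}c_f\,v(f)v(f)^*\;:\;c_f\in\R\Big\}.
\]
These matrices are Hermitian and Toeplitz, and have rank at most $|F|$. We use one classical result.

\begin{fact}[Vandermonde decomposition; Carath\'eodory and Fej\'er, see \cite{Cyb82}]\label{fact:vdm}
Every PSD Toeplitz matrix equals $\sum_{f\in\Omega}\alpha_f\,v(f)v(f)^*$ for a finite set $\Omega\subset[0,1)$ and weights $\alpha_f>0$.
\end{fact}

Let $G_n=\{j/n:j\in[n]\}$. Parseval's identity says that the matrix $(e(tg)/\sqrt n)_{t\in[n],\,g\in G_n}$ is unitary. Throughout, $N$ is the power of two with $128d\le N<256d$. In particular,
\begin{equation}\label{eq:N}
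2\pi d/N<1/20.
\end{equation}

\begin{definition}[Frequencies near a subspace]
For a subspace $V\subseteq\CC^d$, let
\[
\Near(V)=\big\{g\in G_N:\ \|Q_Vv(g)\|_2\le\sqrt d/10\big\}.
\]
\end{definition}

\section{Frequency Recovery from a Subspace}

This section shows how to list the frequencies near the column span of an arbitrary matrix.

\begin{lemma}[Subspace search]\label{lem:search}
Let $B\in\CC^{d\times r}$ have column span $V$. Given query access to $B$, Algorithm~\ref{alg:search} takes $\poly(r,\log N)$ time and returns a set $L\subseteq G_N$ of size at most $K=O(r\log^4N)$. With probability at least $0.98$, $\Near(V)\subseteq L$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{FindNear}$(B)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $\ell=\log_2N+8$, $K=(5000\,\ell^2)^2\,r$, and $L_1=\{0\}$.
\FOR{each level $n=2,4,8,\dots,N$}
\STATE Set $w=\lceil n/512\rceil$ and $L_n=\emptyset$. The candidates are $\Gamma=\{g,\ g+1/n:\ g\in L_{n/2}\}$.
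\FOR{each of $\ell$ independent trials}
\STATE Draw $a\in[d-w+1]$ and $u_1,\dots,u_K\in[w]$ uniformly and independently.
\STATE Read rows $a+u_1,\dots,a+u_K$ of $B$. Let $V'\subseteq\CC^K$ be the column span of this $K\times r$ matrix.
\STATE Write $x(g)=K^{-1/2}(e(u_jg))_{j=1}^K$. Add to $L_n$ every $g\in\Gamma$ with $\|Q_{V'}x(g)\|_2\le1/2$.
\ENDFOR
\STATE If $|L_n|>K$, stop and return $\emptyset$.
\ENDFOR
\STATE \textbf{Return:} $L_N$.
\end{algorithmic}
\end{algorithm}

Say that a trial at level $n$ \emph{accepts} $g\in G_n$ if $\|Q_{V'}x(g)\|_2\le1/2$, whether or not $g$ is a candidate. Note that $w-1<n/512<d/2$. We need two claims about a single trial.

\begin{claim}[Correct prefixes pass]\label{clm:complete}
If $f\in\Near(V)$, then a trial at level $n$ accepts $g=\lfloor nf\rfloor/n$ with probability at least $1/2$.
\end{claim}
\begin{proof}
For $y\in\CC^d$, let $y'=K^{-1/2}(y_{a+u_j})_{j=1}^K$. This linear map sends $V$ to $V'$ and $v(f)$ to $e(af)\,x(f)$. With $z=Q_Vv(f)$, we therefore have $\|Q_{V'}x(f)\|_2\le\|z'\|_2$.

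The shift $a$ is uniform over more than $d/2$ values, so $a+u_j$ takes any given value with probability at most $2/d$. Hence $\EE\|z'\|_2^2\le(2/d)\|z\|_2^2\le1/50$. By Markov's inequality, $\|z'\|_2\le1/5$ with probability at least $1/2$. In that case $g$ is accepted, because $\|x(f)-x(g)\|_2\le2\pi(w-1)/n<1/50$.
\end{proof}

\begin{claim}[Few prefixes pass]\label{clm:sound}
Fix $\Gamma\subseteq G_n$ with $|\Gamma|\le2K$. In expectation, a trial at level $n$ accepts at most $50\sqrt{rK}$ elements of $\Gamma$.
\end{claim}
\begin{proof}
Let $X$ be the matrix whose columns are the unit vectors $x(g)$, $g\in\Gamma$. An accepted $g$ has $\|P_{V'}x(g)\|_2^2\ge3/4$. So the number accepted is at most
\[
\tfrac43\tr(P_{V'}XX^*)\le\tfrac43\|P_{V'}\|_F\|XX^*\|_F\le\tfrac43\sqrt r\,\|X^*X\|_F .
\]
The last expression does not involve $V'$. The entry $x(g)^*x(g')$ of $X^*X$ is an average of $K$ independent variables of modulus one. Their mean is $\phi(g'-g)$, where $\phi(\theta)=\frac1w\sum_{u\in[w]}e(u\theta)$. Since $w\le n$, Parseval's identity gives $\sum_{\theta\in G_n}|\phi(\theta)|^2=n/w\le512$. Thus
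\[
\EE\|X^*X\|_F^2\le\sum_{g,g'\in\Gamma}\Big(\frac1K+|\phi(g'-g)|^2\Big)\le\frac{|\Gamma|^2}{K}+512\,|\Gamma|\le1028K .
\]
The claim follows from Jensen's inequality and $\frac43\sqrt{1028}<50$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Every level that is reached has at most $2K$ candidates. There are at most $\ell^2$ trials, and each takes $\poly(K)$ time by Gram--Schmidt. This gives the bounds on time and output size.

Conditioned on the earlier levels, Claim~\ref{clm:sound} gives $\EE|L_n|\le50\ell\sqrt{rK}=K/(100\ell)$. There are fewer than $\ell$ levels, so by Markov's inequality the algorithm stops early with probability at most $0.01$.

Now regard the trials of all levels as drawn in advance. There are fewer than $2N$ pairs $(n,\lfloor nf\rfloor/n)$ with $n$ a level and $f\in\Near(V)$. By Claim~\ref{clm:complete}, except with probability $2N\cdot2^{-\ell}<0.01$, each such prefix is accepted by some trial at its level. The prefix of $f$ at level $n$ exceeds its prefix at level $n/2$ by $0$ or $1/n$. So if neither failure occurs, induction gives $\lfloor nf\rfloor/n\in L_n$ for every $n$ and every $f\in\Near(V)$. At $n=N$ this says $f\in L_N$.
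\end{proof}

\section{A Sublinear Time Algorithm for Toeplitz Matrices}

Section~\ref{sec:heavy} shows that the frequencies near a good subspace suffice to approximate $T$. Section~\ref{sec:recovery} obtains such a subspace by sampling and proves Theorem~\ref{thm:main}. Fix an integer $q\ge1$, which will be of order $\log(1/\delta)$. For $L\subseteq G_N$, let
\[
L^+=\{g+j/N:\ g\in L,\ j\in[q]\}.
\]

\subsection{Heavy-Light Decomposition from a Subspace.}\label{sec:heavy}

\begin{lemma}[Heavy-light decomposition]\label{lem:heavy}
Let $T\in\R^{d\times d}$ be PSD and Toeplitz, and let $V\subseteq\CC^d$ be any subspace. Then $|\Near(V)|\le300\dim V$. Moreover, whenever $\Near(V)\subseteq L\subseteq G_N$, there is an $H\in\cT(L^+)$ with
\[
\|T-H\|_F\lesssim\|Q_VT\|_F+20^{-q}\|T\|_F .
\]
\end{lemma}

Decompose $T$ as in Fact~\ref{fact:vdm}. For $g\in G_N$, define the bucket $\Omega_g=\Omega\cap[g,g+1/N)$ and its weight $m_g=\sum_{f\in\Omega_g}\alpha_f$. For $J\subseteq G_N$, let $m(J)=(\sum_{g\in J}m_g^2)^{1/2}$. We first show that the buckets outside $\Near(V)$ are light.

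\begin{claim}\label{clm:light}
For every subspace $V$, we have $d\cdot m(G_N\setminus\Near(V))\le400\|Q_VT\|_F$. In particular, taking $V=\{0\}$, we have $d\cdot m(G_N)\le400\|T\|_F$.
\end{claim}
\begin{proof}
Let $Q=Q_V$ and $M_g=\sum_{f\in\Omega_g}\alpha_f\,Qv(f)v(f)^*Q$. These matrices sum to $QTQ$. They are PSD, so $\tr(M_gM_{g'})\ge0$ for all $g,g'$. Hence
\[
\|QT\|_F^2\ge\|QTQ\|_F^2\ge\sum_{g\in G_N}\|M_g\|_F^2 .
\]
For $g\notin\Near(V)$, the unit vector $z=Qv(g)/\|Qv(g)\|_2$ satisfies $Qz=z$ and $z^*v(g)>\sqrt d/10$. By \eqref{eq:N}, each $f\in\Omega_g$ has $\|v(f)-v(g)\|_2\le\sqrt d/20$, and so $|z^*v(f)|\ge\sqrt d/20$. Therefore $\|M_g\|_F\ge z^*M_gz\ge d\,m_g/400$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Parseval's identity gives $\sum_{g\in G_N}v(g)v(g)^*=NI$, so $\sum_{g\in G_N}\|P_Vv(g)\|_2^2=N\dim V$. Each $g\in\Near(V)$ contributes at least $0.99d$ to this sum. As $N<256d$, the size bound follows.

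To construct $H$, we expand each frequency around the left end of its bucket. For an integer $t$ with $|t|<d$, let $\zeta_t=e(t/N)-1$. By \eqref{eq:N}, $|\zeta_t|\le|2\pi t/N|<1/20$. For $f=g+\beta/N$ with $0\le\beta<1$, the binomial series for the principal branch gives
\[
e(tf)=e(tg)\,(1+\zeta_t)^\beta=\sum_{p\ge0}\binom\beta p\,e(tg)\,\zeta_t^{\,p},
\qquad\text{where}\quad\left|\binom\beta p\right|=\prod_{j\in[p]}\frac{|\beta-j|}{j+1}\le1 .
\]
Let $Y_{g,p}$ be the $d\times d$ matrix whose $(a,b)$ entry is $e(tg)\,\zeta_t^{\,p}$ with $t=a-b$. Summing over $f\in\Omega$ with weights $\alpha_f$, we obtain
\[
T=\sum_{p\ge0}\ \sum_{g\in G_N}c_{g,p}\,Y_{g,p},\qquad c_{g,p}\in\R,\quad|c_{g,p}|\le m_g .
\]
Let $H$ be the sum of the terms with $g\in L$ and $p<q$. Multiplying out $\zeta_t^{\,p}=(e(t/N)-1)^p$ shows that $Y_{g,p}\in\cT(\{g,g+1/N,\dots,g+p/N\})$. Hence $H\in\cT(L^+)$.

It remains to bound the other terms. Within one row, the values $t=a-b$ are distinct modulo $N$. Applying Parseval's identity to each of the $d$ rows gives, for every $p$ and every $J\subseteq G_N$,
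\[
\Big\|\sum_{g\in J}c_{g,p}\,Y_{g,p}\Big\|_F\le20^{-p}\sqrt{dN}\;m(J)\le16d\cdot20^{-p}\,m(J).
\]
We use this with $J=G_N\setminus L$ for $p<q$, and with $J=G_N$ for $p\ge q$. Summing the two geometric series,
\[
\|T-H\|_F\le17d\,\big(m(G_N\setminus L)+20^{-q}\,m(G_N)\big).
\]
Claim~\ref{clm:light} bounds both terms.
\end{proof}

\subsection{Recovery from Noisy Entries.}\label{sec:recovery}

We sample indices from a distribution that favors the two ends of $[d]$. For $t\in[d]$, let $h(t)$ be the largest power of two that is at most $\min\{t+1,d-t\}$. Set
\[
Z=\sum_{t\in[d]}\frac1{h(t)},\qquad\rho(t)=\frac1{Z\,h(t)} .
\]
Each value $h$ is taken on at most two intervals, of total length at most $2h$. Hence $Z\le2\log_2(2d)$, and we can evaluate $\rho$ and sample from it in $O(\log N)$ time.

\begin{definition}[Sampler]
An \emph{$R$-sampler} is a random matrix $S\in\R^{s\times d}$ with $s=\lceil200ZR^2\rceil$ independent rows. Each row is the $t$-th standard basis vector divided by $\sqrt{s\rho(t)}$, with $t$ drawn from $\rho$.
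\end{definition}

Since $\EE[S^\top S]=I$, every fixed matrix $M$ with $d$ rows satisfies
\begin{equation}\label{eq:unbiased}
\EE\|SM\|_F^2=\|M\|_F^2 .
\end{equation}
We also need the following lemma, which is proved at the end of the section.

\begin{lemma}[Oblivious sampling]\label{lem:sample}
Fix a set $F$ of at most $R$ frequencies, and let $W$ be the span of $\{v(f):f\in F\}$. With probability at least $0.99$, an $R$-sampler $S$ satisfies $\|M\|_F\le2\|SM\|_F$ simultaneously for all matrices $M$ whose columns lie in $W$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{ToeplitzApprox}$(A,k,\delta)$, where $A=T+E$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $q=\lceil\log_{20}(C_0/\delta)\rceil$, where $C_0\ge1$ is an absolute constant fixed in the proof.
\STATE Draw a $(300kq)$-sampler $S_0$. Let $B=AS_0^\top$, whose entries are computed only when needed.
\STATE Set $L=\textsc{FindNear}(B)$, and let $K$ be the size bound of Algorithm~\ref{alg:search}.
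\STATE Draw independent $(qK)$-samplers $S_1,S_2$.
\STATE Find $X=\sum_{f\in L^+}c_f\,v(f)v(f)^*\in\cT(L^+)$ minimizing $\|S_1(A-X)S_2^\top\|_F$.
\STATE \textbf{Return:} $\wt T=\frac12\sum_{f\in L^+}c_f\,\big(v(f)v(f)^*+v(-f)v(-f)^*\big)$, as frequencies and weights.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k=0$ or $\delta\ge1$, we return the zero matrix. Otherwise we run Algorithm~\ref{alg:main}. Let
\[
\eta=\|E\|_F+\|T-T_k\|_F+20^{-q}\|T\|_F .
\]

\medskip\noindent\textbf{The sampled columns span a good subspace.}
Let $V_0$ be the span of the top $k$ eigenvectors of $T$, so that $Q_{V_0}T=T-T_k$. By Lemma~\ref{lem:heavy}, the set $F_0=\Near(V_0)^+$ has size at most $300kq$, and some $H_0\in\cT(F_0)$ has $\|T-H_0\|_F\lesssim\eta$. Hence also $\|A-H_0\|_F\lesssim\eta$.

Neither $F_0$ nor $H_0$ depends on $S_0$. By \eqref{eq:unbiased} and Markov's inequality, $\|(A-H_0)S_0^\top\|_F\le10\|A-H_0\|_F$ with probability at least $0.99$. With probability at least $0.98$, both this and the conclusion of Lemma~\ref{lem:sample} for $S_0$ and $F_0$ hold.

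Let $V$ be the column span of $B$ and let $Q=Q_V$, so that $QAS_0^\top=0$. Apply Lemma~\ref{lem:sample} with $M=H_0Q$ and take conjugate transposes. This gives
\[
\|QH_0\|_F\le2\|QH_0S_0^\top\|_F=2\|Q(H_0-A)S_0^\top\|_F\le20\|A-H_0\|_F .
\]
Therefore $\|QT\|_F\le\|QH_0\|_F+\|T-H_0\|_F\lesssim\eta$.

\medskip\noindent\textbf{The list supports a good approximation.}
By Lemma~\ref{lem:search}, $\Near(V)\subseteq L$ with probability at least $0.98$. Lemma~\ref{lem:heavy} then gives an $H\in\cT(L^+)$ with $\|T-H\|_F\lesssim\eta$, and hence $\|A-H\|_F\lesssim\eta$.

\medskip\noindent\textbf{Regression finds one.}
The set $L^+$ has size at most $qK$, and both it and $H$ are fixed before $S_1,S_2$ are drawn. By two applications of \eqref{eq:unbiased} and Markov's inequality, $\|S_1(A-H)S_2^\top\|_F\le10\|A-H\|_F$ with probability at least $0.99$. With probability at least $0.97$, this holds and both samplers satisfy the conclusion of Lemma~\ref{lem:sample} for $L^+$. Since $X-H\in\cT(L^+)$ is Hermitian,
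\begin{align*}
\|X-H\|_F&\le2\|(X-H)S_2^\top\|_F\le4\|S_1(X-H)S_2^\top\|_F\\
&\le8\|S_1(A-H)S_2^\top\|_F\le80\|A-H\|_F .
\end{align*}
The third inequality uses the triangle inequality and the optimality of $X$. Thus $\|T-X\|_F\le C_0\eta$ for an absolute constant $C_0\ge1$ that does not depend on $q$. This is the constant used in Line~1, so $C_0\,20^{-q}\le\delta$.

The output $\wt T$ is the entrywise real part of $X$. It is real, symmetric, and Toeplitz. As $T$ is real,
\[
\|T-\wt T\|_F\le\|T-X\|_F\le2C_0\max\{\|E\|_F,\|T-T_k\|_F\}+\delta\|T\|_F .
\]
The total failure probability is at most $0.02+0.02+0.03<0.1$.

\medskip\noindent\textbf{Rank and running time.}
We have $q=O(\log(2/\delta))$. The matrix $B$ has $r=O(k^2q^2\log N)$ columns, and each of its entries costs one query to $A$. So the search takes $\poly(k,q,\log N)$ time, and $\wt T$ has rank at most $2qK=O(k^2q^3\log^5N)$. Line~5 is a linear least squares problem with at most $qK$ real unknowns and $O(Z^2q^4K^4)$ equations, each involving one entry of $A$. All of these quantities are $\poly(k,\log(d/\delta))$.
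\end{proof}

It remains to prove the sampling lemma.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We first show that
\begin{equation}\label{eq:leverage}
|y_t|^2\le\frac R{h(t)}\,\|y\|_2^2\qquad\text{for all $y\in W$ and $t\in[d]$.}
\end{equation}
Let $\mathcal W$ be the space of functions on $\Z$ spanned by $u\mapsto e(uf)$, $f\in F$. It is closed under shifts, and its restrictions to $[d]$ form $W$. Put $h=h(t)$. The restrictions of $\mathcal W$ to $[h]$ form a space of dimension at most $R$. A matrix whose columns are an orthonormal basis of that space has some row $b\in[h]$ of squared norm at most $R/h$. By Cauchy--Schwarz,
\[
|y(b)|^2\le\frac Rh\sum_{u\in[h]}|y(u)|^2\qquad\text{for all $y\in\mathcal W$.}
\]
Apply this to the shifted function $u\mapsto y(u+t-b)$. The points $u+t-b$ are within $h-1$ of $t$, so they lie in $[d]$. This proves \eqref{eq:leverage}.

Now let the columns of $U$ be an orthonormal basis of $W$, and let $U_t$ be row $t$ of $U$. Taking $y=UU_t^*$ in \eqref{eq:leverage} gives $\|U_t\|_2^2\le R/h(t)=RZ\rho(t)$. The matrix $U^*S^\top SU$ is an average of $s$ independent copies of $U_t^*U_t/\rho(t)$, which has mean $I$. Therefore
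\[
\EE\|U^*S^\top SU-I\|_F^2\le\frac1s\sum_{t\in[d]}\frac{\|U_t\|_2^4}{\rho(t)}\le\frac{RZ}s\,\|U\|_F^2\le\frac{R^2Z}s\le\frac1{200}.
\]
By Markov's inequality, $\|U^*S^\top SU-I\|_F\le3/4$ with probability at least $0.99$. In that case $\|Sy\|_2^2\ge\|y\|_2^2/4$ for every $y\in W$. Summing over the columns of $M$ completes the proof.
\end{proof}

\end{document}
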